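# Are Invariant Pairs Necessary for Robustness? An Exact Converse via Optimal Pairing

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant pairs certify robustness. If training and test points are paired and the top $r$ principal directions of the pair differences are erased, the next eigenvalue bounds the train–test gap of every linear probe. Two domains can be paired in many ways, and we ask whether the best pairing accounts for all the robustness that erasure can achieve. For least squares and arbitrary features, we express the optimum over all rank-$r$ erasures as a one-parameter eigenvalue problem. For Gaussian or elliptical spurious noise, we construct pairs whose certificate equals this optimum at every rank. These pairs can succeed with one erased direction where optimal transport pairs need the whole spurious subspace. For arbitrary bounded features, $\varepsilon$-robustness of logistic probes implies that pairs exist with noise variance $O(1/\log(1/\varepsilon))$, and this dimension-free rate is sharp. The same argument closes the $\sqrt{\log\log n}$ gap in the empirical convergence rate of the subspace robust Wasserstein distance.

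## 1 Introduction

A linear probe on frozen features can rely on directions that behave differently at test time. Invariant pairs, which share their label and core content, reveal these directions. The GRIT method of Bai et al. [2026a] erases the top $r$ eigenvectors of the pair-difference covariance and trains on what remains.

Their analysis pairs the training and test distributions by conditional optimal transport. When the top $r$ directions of this pairing are erased, the remaining shift is bounded through a tail eigenvalue $\lambda_{r+1}$. This is only an upper bound, and it depends on the pairing, although the risks do not. Like other guarantees for paired data [Heinze-Deml and Meinshausen, 2021, Mahajan et al., 2021], it starts from good pairs and concludes robustness. (Section A discusses related work.)

We ask about the opposite direction: **If erasing $r$ directions makes every linear probe robust, must there be invariant pairs that certify it, and which pairs are they?**

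Both the choice of directions and the choice of pairs are nonconvex problems. Both turn out to reduce to finding a subspace on which two quadratic forms are nonnegative. We obtain the following results.

- We give an exact, distribution-free formula for the best rank-$r$ robustness of least-squares probes (Theorem 1).
- Under elliptical spurious noise, we construct pairs with which GRIT attains this optimum (Theorem 2). Optimal transport pairs can miss it by an arbitrary factor (Proposition 1).
- For arbitrary bounded features, we prove a converse with a sharp logarithmic rate (Theorem 3). Its proof also improves the upper bound of Vasan [2025] to match the known lower bound (Theorem 4).

All proofs are in Section C.

## 2 Problem Setup

Let $\mathbb P_0$ and $\mathbb P_1$ be the training and test laws of a feature vector $z\in\mathbb R^d$ and a real label $y$. Eigenvalues are listed in decreasing order.

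**Geometric Structure.** We use the shift model of Bai et al. [2026a].

**Assumption 1** (Spurious Shift). *We have $\mathbb R^d=\mathcal S_{\rm core}\oplus\mathcal S_{\rm sp}$, and $(z_{\rm core},y)$ has the same law in both domains. All second moments are finite, and $\mathbb Ey^2>0$.*

Let $p=\dim\mathcal S_{\rm sp}$. Write $z=(z_\perp,x)$ in orthonormal coordinates for $\mathcal S_{\rm sp}^\perp\oplus\mathcal S_{\rm sp}$, so that $x\in\mathbb R^p$. Split a probe as $w=(w_\perp,v)$ in the same way. Since $z_\perp$ is an invertible linear function of $z_{\rm core}$, oblique decompositions are covered.

We allow $\mathcal S_{\rm core}=\{0\}$, which is the case to use when the decomposition is unknown. Then $x=z$ and $v=w$, and only the label marginals must agree.

**Definition 1** (Pairing). *A pairing $\pi$ is a coupling of $(z,y)\sim\mathbb P_0$ and $(z',y')\sim\mathbb P_1$ with $z'_{\rm core}=z_{\rm core}$ and $y'=y$. Its shift covariance is $\Sigma_\pi=\mathbb E[\Delta\Delta^\top]$, where $\Delta=x'-x$.*

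**Measuring Robustness.** Erasing $r$ spurious directions restricts $v$ to a subspace $V\subseteq\mathbb R^p$ of codimension $r$. Let $R_e(w)=\mathbb E_e(w^\top z-y)^2$ for $e\in\{0,1\}$.

**Definition 2** (Sensitivity). *The sensitivity of $V$ is*
$$s(V)=\sup_{w_\perp,\ v\in V\setminus\{0\}}\frac{\big|\sqrt{R_1(w)}-\sqrt{R_0(w)}\big|}{\|v\|}.$$
*The one-sided sensitivity $s^+(V)$ omits the absolute value. For $0\le r<p$, let $s_r$ and $s_r^+$ be their infima over all $V$ of codimension $r$.*

Sensitivity is defined by the risks alone. The triangle inequality in $L^2(\pi)$ relates it to pairs, and gives the following form of the bound of Bai et al.

**Lemma 1** (Pairs Certify Robustness). *For every pairing,*
$$s(V)^2\le\max_{v\in V,\,\|v\|=1}v^\top\Sigma_\pi v.$$
*In particular, the subspace $V_\pi$ that rank-$r$ GRIT retains from $\Sigma_\pi$ satisfies $s_r^2\le s(V_\pi)^2\le\lambda_{r+1}(\Sigma_\pi)$.*

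**Moments.** Let $c$ be a vector of linear functions of $(z_\perp,y)$ that forms an orthonormal basis of their span in $L^2$. By Assumption 1, the same $c$ serves both domains. Regressing $x$ on $c$ gives
$$B_e=\mathbb E_e[xc^\top],\qquad A_e=\mathbb E_e[xx^\top]-B_eB_e^\top\succeq0,\qquad H=(B_1-B_0)(B_1-B_0)^\top .$$

## 3 Optimal Pairing

Our results are stated through the matrices
$$G(t)=H+(1-t)A_0+(1-1/t)A_1,\qquad t>0. \tag{1}$$
To make the dependence on $t$ linear, we double the dimension. For a level $\gamma$, define two quadratic forms on $\mathbb R^p\times\mathbb R^p$:
$$M_\gamma(v,u)=v^\top(\gamma I-H-A_0-A_1)v+2u^\top A_1^{1/2}v,\qquad N(v,u)=v^\top A_0v-\|u\|^2 .$$
Completing the square gives
$$(M_\gamma+tN)(v,u)=v^\top(\gamma I-G(t))v-t\,\big\|u-A_1^{1/2}v/t\big\|^2. \tag{2}$$

The construction has three steps.

1. Set $\gamma=\sup_{t>0}\lambda_{r+1}(G(t))$.
2. Find a $(p-r)$-dimensional subspace on which both $M_\gamma$ and $N$ are nonnegative.
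3. Write it as $\{(v,OA_0^{1/2}v):v\in V\}$ with $\|O\|\le1$. Retain $V$, and couple the standardized test and training noise with cross-covariance $O$.

The condition $N\ge0$ makes the coupling feasible. The condition $M_\gamma\ge0$ bounds its shift on $V$ by $\gamma$. The main point to prove is that the subspace in step 2 always exists.

The proof is constructive. If $A_0,A_1\succ0$ and $\gamma$ is any value above the supremum, step 2 needs one generalized eigendecomposition of size $2p$ and a sort, after a small perturbation if eigenvalues repeat.

## 4 Theoretical Guarantees

We first compute the best achievable robustness and then compare it with what pairs can certify.

**Theorem 1** (Optimal Rank-$r$ Robustness). *Under Assumption 1, for every $0\le r<p$,*
$$s_r^2=\sup_{t>0}\lambda_{r+1}(G(t)),\qquad (s_r^+)^2=\sup_{t\ge1}\lambda_{r+1}(G(t)).$$
*Both infima in Definition 2 are attained.*

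We will see that $s(V)^2$ is the supremum of $v^\top G(t)v$ over unit $v\in V$ and $t>0$. Each $t$ therefore gives a lower bound on $s_r^2$, with its own best subspace. The theorem says that one subspace handles all $t$ at no extra cost, although the matrices $G(t)$ need not commute.

**An Exact Converse.** To turn the matrix $O$ into pairs, we use a symmetry of the spurious noise.

**Assumption 2** (Elliptical Spurious Noise). *In domain $e$, we have $x=B_ec+A_e^{1/2}g$. The vector $g$ is independent of $(z_{\rm core},y)$ and has identity covariance. Its law is orthogonally invariant and is the same in both domains.*

The law of $(z_{\rm core},y)$ remains arbitrary. Gaussian $g$ covers the linear model of Rosenfeld et al. [2021] and the synthetic data of Bai et al. [2026a].

**Theorem 2** (Pairs Are Necessary and Sufficient). *Under Assumptions 1 and 2, every nonzero subspace $V\subseteq\mathbb R^p$ has a pairing with $\max_{v\in V,\|v\|=1}v^\top\Sigma_\pi v=s(V)^2$. Consequently, for every $0\le r<p$,*
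$$\min_\pi\lambda_{r+1}(\Sigma_\pi)\;=\;s_r^2\;=\;\sup_{t>0}\lambda_{r+1}(G(t)).$$
*Rank-$r$ GRIT applied to a minimizing pairing has sensitivity exactly $s_r$.*

With the right pairs, then, no rank-$r$ erasure is more robust than GRIT, and its certificate is exact. The pairing also transfers robustness between losses. If $v\in V$, the train–test gap is at most $s(V)\|v\|$ for every loss that is 1-Lipschitz in the score, including the logistic loss.

**A Converse for Arbitrary Features.** We now drop Assumption 2. Take $\mathcal S_{\rm core}=\{0\}$ and $y\in\{\pm1\}$, and suppose $\|z\|\le1$ in both domains, as for normalized embeddings. Define the class-wise logistic risks
$$L_e^y(w,b)=\mathbb E_e\big[\log(1+e^{-y(w^\top z+b)})\mid y\big].$$
Call $V$ *$\varepsilon$-robust* if $|L_1^y(w,b)-L_0^y(w,b)|\le\varepsilon\|w\|$ for both classes, all $w\in V$ and all $b\in\mathbb R$.

**Theorem 3** (Dimension-Free Converse). *Let $0<\varepsilon<1$ and $r\ge0$.*

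*(a) Suppose that a nonzero subspace $V$ of codimension $r$ is $\varepsilon$-robust. Put $\sigma^2=48/\log(1/\varepsilon)$. Then some pairing satisfies $\mathbb E\exp((u^\top\Delta)^2/\sigma^2)\le2$ for every unit $u\in V$, and*
$$\lambda_{r+1}(\Sigma_\pi)\le\frac{52}{r+1+\log(1/\varepsilon)}.$$

*(b) There are a dimension $d$ and domains for which all of $\mathbb R^d$ is $\varepsilon$-robust, yet every pairing satisfies*
$$\lambda_{r+1}(\Sigma_\pi)\ge\frac{c_0}{r+1+\log(1/\varepsilon)},$$
*where $c_0>0$ is universal.*

In part (a), each pair difference is a vector in the erased subspace plus sub-Gaussian noise. Bai et al. assume this form, with noise that is also centered and isotropic. Part (b) shows that, for general features, probes can be exponentially more robust than the tail eigenvalue of any pairing indicates.

## 5 Comparison with Optimal Transport Pairs

Conditional optimal transport with squared Euclidean cost minimizes $\operatorname{tr}\Sigma_\pi$. This charges for movement along the directions that will be erased, where movement is harmless.

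**Proposition 1** (One Direction Versus All). *For every $p\ge2$ and $0<\varepsilon<1$, there are domains with Gaussian spurious noise such that:*

- *GRIT with conditional optimal transport pairs has sensitivity at least $1$ at every rank $r<p$;*
- *GRIT with another pairing has sensitivity at most $\varepsilon$ at rank $1$.*

Both pairings preserve the core features and the label exactly. The example uses widely separated noise variances.

Well-conditioned domains already show a factor of two in rank. Let $H=0$ and $A_0=I_p$, and let $A_1$ be diagonal with half its entries above $1$ and half below. The transport pairing has a shift covariance of full rank. However, $G(t)=(1-1/t)(A_1-tI)$ never has more than $p/2$ positive eigenvalues. Hence $s_{p/2}=0$, and optimal pairs certify exact robustness at rank $p/2$.

## 6 Extensions

**Extension 1: Unpaired Samples.** The construction uses only second moments, so it can be run on unpaired data. Take $\mathcal S_{\rm core}=\{0\}$, $y\in\{\pm1\}$ and $z\mid y\sim\mathcal N(y\mu_e,A_e)$. From $n\ge2$ independent labeled points per domain, estimate $(\mu_e,A_e)$ by the sample mean and unbiased sample covariance of $yz$. Let $\hat V$ be an optimal subspace of codimension $r$ for the fitted domains.

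**Corollary 1** (Finite-Sample Guarantee). *For a universal constant $C$,*
$$\mathbb E\,s(\hat V)\le s_r+C\sqrt{(\operatorname{tr}A_0+\operatorname{tr}A_1)/n}.$$

This bound needs no eigengap and holds at every rank. It does need samples from both domains.

**Extension 2: Pairing with a Finite Dataset.** Suppose one endpoint of each pair must come from $n$ independent samples of a law $P$, with empirical measure $P_n$. The best achievable shift is measured by the subspace robust Wasserstein distance [Paty and Cuturi, 2019]:
$$S_k^2(P,P_n)=\inf_\pi\sum_{i\le k}\lambda_i(\Sigma_\pi),$$
where $\pi$ ranges over couplings of $P$ and $P_n$.

Under a $q$-th moment bound with $q>2$, Vasan [2025] proved that the worst-case value of $\mathbb ES_k$ is at least of order $\sqrt{\min\{k,\log n\}/\log n}$. The upper bound there is larger by $\sqrt{\log\log n}$. We remove this factor.

**Theorem 4** (Sharp Empirical Rate). *Let $P$ be a law on a separable Hilbert space with $\mathbb E\|x\|^q\le1$ for some $q>2$. For all $n\ge2$ and $k\ge1$,*
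$$\mathbb E\,S_k^2(P,P_n)\le C_q\,\frac{\min\{k,\log n\}}{\log n},$$
*where $C_q$ depends only on $q$.*

## References

A. Aimoldin, Y. Chen, A. Mussabayeva, and X. Liu. Detecting a shift is not enough: Exact minimax limits of linear representation repair. arXiv:2610.08069, 2026.

R. Bai, Y. Ji, M. Kim, E. Currie, Z. Zhou, and D. I. Inouye. Provable robustness to spurious correlations via invariant data for robust finetuning. 2026a.

R. Bai, E. Currie, Y. Ji, M. Kim, Z. Zhou, and D. I. Inouye. GRIT: Out-of-distribution robustness from finite and noisy invariant pairs. arXiv:2505.24843, revised version, 2026b.

N. Belrose, D. Schneider-Joseph, S. Ravfogel, R. Cotterell, E. Raff, and S. Biderman. LEACE: Perfect linear concept erasure in closed form. *NeurIPS*, 2023.

B. Bernhardsson, A. Rantzer, and L. Qiu. Real perturbation values and real quadratic forms in a complex vector space. *Linear Algebra Appl.*, 270, 1998.

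S. G. Bobkov and F. Götze. Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276, 2024.

M. T. Boedihardjo. Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666, 2024.

A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 68, 2022.

M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Math. Nachr.*, 147, 1990.

Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*, 66, 2020.

C. Heinze-Deml and N. Meinshausen. Conditional variance penalties and domain shift robustness. *Machine Learning*, 110, 2021.

V. Jain, A. Sah, and M. Sawhney. Optimal minimization of the covariance loss. *IEEE Trans. Inf. Theory*, 69, 2023.

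M. Kleindessner, M. Donini, C. Russell, and M. B. Zafar. Efficient fair PCA for fair representation learning. *AISTATS*, 2023.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

C.-K. Li and N.-S. Sze. Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations. *Proc. Amer. Math. Soc.*, 136, 2008.

D. Mahajan, S. Tople, and A. Sharma. Domain generalization using causal matching. *ICML*, 2021.

J. Niles-Weed and J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374, 2026.

M. Olfat and A. Aswani. Convex formulations for fair principal component analysis. *AAAI*, 2019.

I. Olkin and F. Pukelsheim. The distance between two random vectors with given dispersion matrices. *Linear Algebra Appl.*, 48, 1982.

[OSW] Optimal sliced Wasserstein via slicing measures. arXiv:2612.38371, 2026.

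F.-P. Paty and M. Cuturi. Subspace robust Wasserstein distances. *ICML*, 2019.

E. Rosenfeld, P. Ravikumar, and A. Risteski. The risks of invariant risk minimization. *ICLR*, 2021.

D. Vasan. Convergence rate of empirical measures in the subspace robust Wasserstein distance. arXiv:2512.04462, 2025.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Expanded Related Works

**Invariant pairs and erasure:** Bai et al. [2026b] allow any core-preserving coupling in their risk decomposition. They also show that a predictor with nonzero spurious weight fails on a test domain chosen against it. We fix both domains and optimize the erasure and the pairing. LEACE [Belrose et al., 2023] erases first-moment differences, and Aimoldin et al. [2026] find the exact finite-sample limit for erasing a mean shift. Fair PCA treats covariance differences by convex relaxation [Olfat and Aswani, 2019] or by selecting eigenvectors of their difference [Kleindessner et al., 2023]. The case $s_r=0$ reduces to the classical dimension count for isotropic subspaces of $A_1-A_0$ restricted to $\ker H$. We know of no earlier exact solution for general rank and positive tolerance.

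**Projected transport:** Paty and Cuturi [2019] minimize a sum of leading eigenvalues of $\Sigma_\pi$, which is convex in $\pi$. For Gaussian measures, the case $r=0$ of Theorem 2 can be deduced from their minimax theorem and the decomposition of Gaussian transport into orthogonal slices [OSW]. Our contribution is the nonconvex case $r\ge1$. The distance in Lemma 2 is that of Gelbrich [1990], and describing cross-covariances by contractions is classical [Olkin and Pukelsheim, 1982]. Comparisons of the full Wasserstein distance with its slices necessarily deteriorate with dimension [Bobkov and Götze, 2024, Niles-Weed and Shkrob, 2026]. Theorem 3 avoids this because GRIT needs only an operator-norm bound.

**Proof ideas:** Lemma 3 is a subspace version of the S-lemma. It resembles results of Li and Sze [2008] and Bernhardsson et al. [1998], and may be known in this form. The second-moment bound for Gaussian smoothing is standard [Goldfeld et al., 2020]. El Alaoui and Montanari [2022] use a Gaussian channel to control covariance in operator norm. Jain et al. [2023] removed a similar $\log\log$ factor from the covariance-loss problem. The example in Theorem 3(b) follows the use of empirical measures by Bobkov and Götze [2024], Boedihardjo [2024] and Vasan [2025].

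## B Remarks

**Remark 1** (The Pairing Depends on the Rank). In the example of Proposition 1, every pairing has $\operatorname{tr}\Sigma_\pi\ge p$, because transport minimizes the trace. Meanwhile $\sum_r s_r^2\le4+(p-1)\varepsilon^2$. For $p\ge6$ and $\varepsilon\le1/2$, no pairing is therefore optimal at all ranks.

**Remark 2** (Limitations). Our results concern a fixed pair of domains. Optimal pairs need not be causal counterfactuals, and they need not protect against a third domain. For example, take $p=2$, $H=0$ and $A_0=I$, and let the test covariance be $\operatorname{diag}(3/2,1/2)$ or its rotation by $45^\circ$. Each choice has $s_1=0$, but no direction has zero sensitivity for both. Sensitivity also measures only the train–test gap. It does not account for the training accuracy lost by erasure.

## C Proofs

### C.1 Sensitivity Along One Direction

**Lemma 2.** *For a unit vector $v$, let $\Phi_e(v)=(B_e^\top v,\sqrt{v^\top A_ev})$. Then*
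$$s(\mathbb Rv)^2=\|\Phi_1(v)-\Phi_0(v)\|^2=\sup_{t>0}v^\top G(t)v,\qquad s^+(\mathbb Rv)^2=\sup_{t\ge1}v^\top G(t)v .$$

*Proof.* A probe with spurious weight $\alpha v$, $\alpha\neq0$, has residual $\alpha(v^\top x-b^\top c)$, where $b^\top c=(y-w_\perp^\top z_\perp)/\alpha$. As $\alpha$ and $w_\perp$ vary, $b$ ranges over a dense set. Since $x-B_ec$ is orthogonal to $c$ in $L^2(\mathbb P_e)$, we have $\sqrt{R_e}/|\alpha|=\|\Phi_e(v)-(b,0)\|$. Hence
$$s^+(\mathbb Rv)=\sup_b f(b),\qquad f(b)=\|\Phi_1(v)-(b,0)\|-\|\Phi_0(v)-(b,0)\|.$$
Put $h_e=\sqrt{v^\top A_ev}$ and $m=\|(B_1-B_0)^\top v\|$.

If $h_1>h_0$, the ray from $\Phi_1(v)$ through $\Phi_0(v)$ reaches a point $(b,0)$. There $f$ attains its triangle-inequality bound $\|\Phi_1(v)-\Phi_0(v)\|$.

If $h_1\le h_0$, replacing $h_1$ by $h_0$ can only increase $f$, so $f\le m$. The value $m$ is approached as $b\to\infty$ in the direction $(B_0-B_1)^\top v$, or in any direction if $m=0$.

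Thus $s^+(\mathbb Rv)=\sqrt{m^2+(h_1-h_0)_+^2}$. Exchanging the domains and taking the larger value gives $s(\mathbb Rv)^2=m^2+(h_1-h_0)^2$. Finally,
$$v^\top G(t)v=m^2+(h_1-h_0)^2-\big(\sqrt t\,h_0-h_1/\sqrt t\big)^2 .$$
The last square has infimum $0$ over $t>0$, and infimum $(h_0-h_1)_+^2$ over $t\ge1$. □

### C.2 A Common Nonnegative Subspace

**Lemma 3.** *Let $M,N$ be real symmetric $n\times n$ matrices and let $J$ be an interval. Suppose $M+tN$ has at least $k$ positive eigenvalues for every $t\in J$. Then there is a $k$-dimensional subspace on which $M+tN$ is nonnegative for every $t\in J$.*

*Proof.* **Step 1: Reductions.** The $k$-dimensional subspaces on which a given form is nonnegative make up a closed subset of the compact Grassmannian. By the finite intersection property, it suffices to treat a compact interval. Let $F_0,F_1$ be the forms at its endpoints, and put $F_\theta=(1-\theta)F_0+\theta F_1$ for $\theta\in[0,1]$.

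We have $\min_\theta\lambda_k(F_\theta)>0$. Subtracting small positive definite matrices from $F_0$ and $F_1$ therefore preserves the hypothesis, and it strengthens the conclusion. These perturbations form an open set. We may thus assume that $F_0$ and $F_1$ are invertible and that $F_0^{-1}F_1$ has distinct eigenvalues. Indeed, these conditions fail only on the zero set of a polynomial, which diagonal examples show to be nonzero.

**Step 2: Lines and planes.** Choose a complex eigenbasis with $F_1a=\lambda F_0a$. By symmetry, eigenvectors $a,a'$ with different eigenvalues satisfy $a^\top F_0a'=a^\top F_1a'=0$. Invertibility then gives $a^\top F_0a\ne0$. So $\mathbb R^n$ is a direct sum, orthogonal for every $F_\theta$, of real eigenlines and of one plane $\{\operatorname{Re}(\zeta a):\zeta\in\mathbb C\}$ for each nonreal conjugate pair.

On such a plane, normalize $a^\top F_0a=1$. The value of $F_\theta$ at $\operatorname{Re}(\zeta a)$ is
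$$\tfrac12\operatorname{Re}\big(\zeta^2(1-\theta+\theta\lambda)\big).$$
Since $1-\theta+\theta\lambda\ne0$, this form has exactly one positive eigenvalue for every $\theta$. Since $\lambda$ is not real, we can choose $\zeta$ with $\operatorname{Re}\zeta^2=\operatorname{Re}(\lambda\zeta^2)=1$. The plane thus contains a vector that is positive for all $F_\theta$.

On a real eigenline, $a^\top F_\theta a$ is affine in $\theta$ and nonzero at both endpoints. It is always positive, always negative, *rising* through zero, or *falling* through zero.

Let $k_0$ be the number of planes and always-positive lines. Each supplies one vector that is positive for all $F_\theta$. If $k_0\ge k$, we are done.

**Step 3: Matching rising and falling lines.** Let $\ell=k-k_0>0$. By Sylvester's law of inertia, at least $\ell$ of the rising and falling lines are positive at each $\theta$. Taking $\theta=1$ and $\theta=0$ shows that there are at least $\ell$ lines of each kind.

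Let $\alpha_1\le\dots\le\alpha_\ell$ be the $\ell$ smallest zeros of rising lines. Let $\beta_1\le\dots\le\beta_\ell$ be the $\ell$ largest zeros of falling lines. If $\beta_j\le\alpha_j$, then at $\theta=\alpha_j$ at most $j-1$ rising lines and at most $\ell-j$ falling lines are positive. This is a contradiction, so $\alpha_j<\beta_j$ for all $j$.

Scale the two corresponding eigenvectors so that their values are $\theta-\alpha_j$ and $\beta_j-\theta$. Their sum has value $\beta_j-\alpha_j>0$ for every $\theta$.

We now have $k_0+\ell=k$ vectors supported on disjoint sets of summands. For every $F_\theta$ they are positive and mutually orthogonal. Their span is the required subspace. □

**Lemma 4.** *Let $E\subseteq\mathbb R^p$ be a subspace, $1\le k\le\dim E$, and $J\subseteq(0,\infty)$ an interval. Let $\gamma$ be the supremum over $t\in J$ of the $k$-th smallest eigenvalue of the form $G(t)$ restricted to $E$. Then there are a $k$-dimensional subspace $V\subseteq E$ and a linear map $K:V\to\mathbb R^p$ such that*
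$$(M_\gamma+tN)(v,Kv)\ge0\qquad\text{for all }v\in V,\ t\in J.$$

*Proof.* The number $\gamma$ is finite because $G(t)\preceq H+A_0+A_1$. Fix $\gamma'>\gamma$. For each $t\in J$, the form $\gamma'I-G(t)$ is positive definite on some $k$-dimensional subspace of $E$. Setting $u=A_1^{1/2}v/t$ in (2) shows that $M_{\gamma'}+tN$ has at least $k$ positive eigenvalues on $E\times\mathbb R^p$.

Lemma 3 gives a $k$-dimensional subspace on which all these forms are nonnegative. Let $\gamma'\downarrow\gamma$ and take a limit point $Z$ of these subspaces. Then $M_\gamma+tN\ge0$ on $Z$ for all $t\in J$.

If $(0,u)\in Z$, then $-t\|u\|^2\ge0$, so $u=0$. Hence $Z$ is the graph of a linear map over a $k$-dimensional subspace of $E$. □

### C.3 Proof of Theorem 1

By Lemma 2 and the Courant–Fischer theorem, every $V$ of codimension $r$ satisfies
$$s(V)^2=\sup_{t>0}\ \max_{v\in V,\,\|v\|=1}v^\top G(t)v\ \ge\ \sup_{t>0}\lambda_{r+1}(G(t))=:\gamma .$$
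Apply Lemma 4 with $E=\mathbb R^p$, $k=p-r$ and $J=(0,\infty)$. By (2), the resulting $V$ satisfies $v^\top G(t)v\le\gamma\|v\|^2$ for all $v\in V$ and $t>0$. Hence $s(V)^2=\gamma$.

The same argument with $J=[1,\infty)$ proves the formula for $s_r^+$. □

### C.4 Proof of Theorem 2

**Step 1: The cross-covariance.** Apply Lemma 4 with $E=V$, $k=\dim V$ and $J=(0,\infty)$. By Lemma 2, $\gamma=s(V)^2$. Letting $t\to0$ and $t\to\infty$ gives
$$M_\gamma(v,Kv)\ge0,\qquad\|Kv\|\le\|A_0^{1/2}v\|\qquad(v\in V).$$
The second inequality shows that $A_0^{1/2}v\mapsto Kv$ is a well-defined contraction on $A_0^{1/2}V$. Extend it by zero on the orthogonal complement. This gives a matrix $O$ with $\|O\|\le1$ and $Kv=OA_0^{1/2}v$ on $V$.

**Step 2: The pairs.** Take a singular value decomposition $O=U_1\operatorname{diag}(\rho_i)U_2^\top$. Replace each $\rho_i\in[0,1]$ by a random sign with mean $\rho_i$. This gives a random orthogonal matrix $\tilde O$ with mean $O$.

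Draw $(z_{\rm core},y)$, $g$ and $\tilde O$ independently, and set
$$x=B_0c+A_0^{1/2}g,\qquad x'=B_1c+A_1^{1/2}\tilde Og .$$
By Assumption 2, this is a pairing. Since $g$ is centered and $\mathbb E[cc^\top]=I$, every $v\in V$ satisfies
$$v^\top\Sigma_\pi v=v^\top(H+A_0+A_1)v-2v^\top A_1^{1/2}OA_0^{1/2}v=\gamma\|v\|^2-M_\gamma(v,Kv)\le\gamma\|v\|^2 .$$
Lemma 1 gives the reverse inequality for the maximum over unit $v\in V$.

**Step 3: Optimality.** Take $V$ to be an optimal subspace from Theorem 1. By Courant–Fischer, its pairing has $\lambda_{r+1}(\Sigma_\pi)\le s_r^2$. Lemma 1 gives $s_r^2\le s(V_\pi)^2\le\lambda_{r+1}(\Sigma_\pi)$ for every pairing. This proves the remaining claims. □

### C.5 Proof of Proposition 1

Take orthogonal core and spurious subspaces, Gaussian $g$, and $B_0=B_1$. Choose distinct $\delta_i\in[1,2]$, put $\sigma_i=(64/\varepsilon^2)^i$, and set
$$A_0=\operatorname{diag}(\sigma_i^2),\qquad A_1=\operatorname{diag}\big((\sigma_i+\delta_i)^2\big).$$

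Conditional optimal transport rescales each noise coordinate, so its shift covariance is $\operatorname{diag}(\delta_i^2)$. At any rank $r<p$, GRIT retains some coordinate axis $i$. By Lemma 2, this axis has sensitivity $\delta_i\ge1$.

The matrix $G(t)$ is diagonal, and its entries are nonpositive for $t\le1$. For $t>1$, put $a_i=(t-1)\sigma_i$. Since $2\sigma_i\delta_i+\delta_i^2\le8\sigma_i$,
$$G(t)_{ii}=\frac{t-1}{t}\big(2\sigma_i\delta_i+\delta_i^2-(t-1)\sigma_i^2\big)\le\frac{a_i(8-a_i)}t .$$
An entry can exceed $\varepsilon^2$ only if $\varepsilon^2/8<a_i<8$. Consecutive $a_i$ have ratio $64/\varepsilon^2$, so at most one entry does. Thus $\lambda_2(G(t))\le\varepsilon^2$ for all $t$, and Theorem 2 supplies the pairing. □

### C.6 Proof of Theorem 3

**Lemma 5** (Gaussian Smoothing). *For a finite signed measure $\nu$ with bounded support in a Euclidean space, and $\tau>0$,*
$$\|\nu*\mathcal N(0,\tau I)\|_{L^1}^2\le\iint e^{x^\top x'/\tau}\,\nu(dx)\,\nu(dx').$$

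*Proof.* The density of the convolution relative to $\mathcal N(0,\tau I)$ is $f(\zeta)=\int e^{\zeta^\top x/\tau-\|x\|^2/(2\tau)}\nu(dx)$. The left side is $(\mathbb E|f|)^2$ and the right side is $\mathbb Ef^2$. □

We also use a reformulation of robustness. Fix a class. Let $P,Q$ be the class-conditional laws of the projection of $z$ onto $V$ in the two domains, and put $\nu=P-Q$. Then $\varepsilon$-robustness for this class is equivalent to
$$\Big|\int(u^\top x-a)_+\,\nu(dx)\Big|\le\varepsilon\qquad\text{for all unit }u\in V\text{ and all }a\in\mathbb R. \tag{3}$$
One direction holds because $\alpha^{-1}\log(1+e^{\alpha s})\to s_+$ uniformly as $\alpha\to\infty$. The other holds because $\log(1+e^s)=\int(s-a)_+\psi(a)\,da$, where $\psi$ is the logistic probability density.

**Part (a).** Put $T=\frac13\log(1/\varepsilon)$ and $\tau=1/T$, so that $\sigma^2=16\tau$. For $h(s)=e^{\kappa s}$ with $0\le\kappa\le T$, Taylor's formula on $[-1,1]$ reads
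$$h(s)=h(-1)+h'(-1)(s+1)_++\int_{-1}^1h''(a)(s-a)_+\,da .$$
The coefficients of the positive parts are nonnegative and have total mass $h'(1)\le Te^T$. Since $\nu$ has total mass zero, (3) gives
$$\Big|\int e^{x^\top x'/\tau}\nu(dx)\Big|\le\varepsilon Te^T\qquad\text{whenever }\|x'\|\le1 .$$
Integrate over $x'$ against $|\nu|$, which has mass at most $2$. By Lemma 5, the total variation distance $\beta$ between $P*\mathcal N(0,\tau I)$ and $Q*\mathcal N(0,\tau I)$ satisfies
$$\beta\le\tfrac12\sqrt{2\varepsilon Te^T}=\sqrt{(T/2)e^{-2T}} .$$

Write the smoothed variables as $x+\sqrt\tau g$ and $x'+\sqrt\tau g'$, with $g,g'$ standard Gaussian in $V$. Couple them so that they agree with probability $1-\beta$. Then draw $(x,g)$ and $(x',g')$ from their conditional laws given the respective smoothed values. This couples $P$ and $Q$, and both $g$ and $g'$ remain standard Gaussian.

When the smoothed variables agree, $x'-x=\sqrt\tau(g-g')$. Otherwise $\|x'-x\|\le2$. For unit $u\in V$, the Cauchy–Schwarz inequality gives
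$$\mathbb E\,e^{(u^\top(x'-x))^2/\sigma^2}\le\mathbb E\,e^{((u^\top g)^2+(u^\top g')^2)/8}+\beta e^{T/4}\le\sqrt2+\sqrt{(T/2)e^{-3T/2}}\le\sqrt2+\frac1{\sqrt{3e}}<2 .$$

Do this for each class, and draw the erased components from their conditional laws. The result is a pairing with the claimed exponential moment.

By Jensen's inequality and Courant–Fischer, $\lambda_{r+1}(\Sigma_\pi)\log(1/\varepsilon)\le48$. Also $(r+1)\lambda_{r+1}(\Sigma_\pi)\le\operatorname{tr}\Sigma_\pi\le4$. Adding these inequalities proves (a).

**Part (b).** Let $d=\lceil C(r+1+\log(1/\varepsilon))\rceil$ and $n=\lfloor e^{d/16}\rfloor$. Choose the universal constant $C$ so large that $d\ge24(r+1)$ and $9/\sqrt n\le\min\{\varepsilon,1/d\}$. Let $P$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $Q$ be the empirical measure of $n$ independent draws $x_i$ from $P$.

It suffices to check (3) for $|a|\le1$. Symmetrization and the contraction inequality [Ledoux and Talagrand, 1991, Theorem 4.12] each cost a factor of two. With independent uniform signs $\eta_i$, they give
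$$\mathbb E\sup_{\|u\|=1,\,|a|\le1}\Big|\int(u^\top x-a)_+\,d(P-Q)\Big|\le4\,\mathbb E\sup_{\|u\|=1,\,|a|\le1}\Big|\frac1n\sum_i\eta_i(u^\top x_i-a)\Big|\le\frac8{\sqrt n}.$$
A variance computation gives $\mathbb E\|\frac1n\sum_ix_ix_i^\top-I/d\|_F\le1/\sqrt n$. Fix a sample for which these two deviations sum to at most $9/\sqrt n$.

Use $P$ and $Q$ as the training and test feature laws in both classes. By (3), all of $\mathbb R^d$ is $\varepsilon$-robust. The two second-moment matrices have norms at most $1/d$ and $2/d$, so every pairing has $\lambda_1(\Sigma_\pi)\le6/d$.

For $x\sim P$, Hoeffding's inequality gives
$$\mathbb P\big(\max_ix^\top x_i>1/2\big)\le ne^{-d/8}\le1/2 .$$
Outside this event, $x$ is at distance at least $1$ from every atom of $Q$. Every pairing therefore satisfies
$$\tfrac12\le\operatorname{tr}\Sigma_\pi\le6r/d+d\,\lambda_{r+1}(\Sigma_\pi).$$
Hence $\lambda_{r+1}(\Sigma_\pi)\ge1/(4d)$. □

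### C.7 Proof of Corollary 1

We use the matrix deviation inequality [Vershynin, 2018, Theorem 9.1.1]. For a standard Gaussian $m\times d$ matrix $\Gamma$, a standard Gaussian vector $g$, and a bounded set $D\subset\mathbb R^d$,
$$\mathbb E\sup_{a\in D}\big|\|\Gamma a\|-\sqrt m\|a\|\big|\le C\,\mathbb E\sup_{a\in D}|g^\top a| .$$

Here $c=y$, $B_e=\mu_e$ and $yz\sim\mathcal N(\mu_e,A_e)$. Let hats denote fitted quantities, and put $\eta=\sum_e\max_{\|v\|=1}\|\hat\Phi_e(v)-\Phi_e(v)\|$. Lemma 2 gives $|\hat s(V)-s(V)|\le\eta$ for every $V$. Hence $s(\hat V)\le s_r+2\eta$.

For the means, $\mathbb E\|\hat\mu_e-\mu_e\|\le\sqrt{\operatorname{tr}A_e/n}$. For the covariances, $(n-1)\hat A_e$ has the law of $A_e^{1/2}\Gamma^\top\Gamma A_e^{1/2}$ with $m=n-1$. Taking $D=\{A_e^{1/2}v:\|v\|=1\}$ gives
$$\mathbb E\max_{\|v\|=1}\Big|\sqrt{v^\top\hat A_ev}-\sqrt{v^\top A_ev}\Big|\le C\sqrt{\operatorname{tr}A_e/(n-1)} .$$
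Summing these bounds proves the claim. □

### C.8 Proof of Theorem 4

First suppose that the space is finite-dimensional. Let $\rho(x)$ be the smallest number $2^j$, with $j\ge0$ an integer, such that $\|x\|\le2^j$. Put $p_j=P(\rho=2^j)$. Then $\mathbb E\rho^2\le1+4\mathbb E\|x\|^2\le5$. Markov's inequality gives $p_j\le4^{1-j}$ for $j\ge1$, so $\sum_j\sqrt{p_j}\le3$.

Put $\tau=2/\log n$, and smooth both $P$ and $P_n$ by $x\mapsto x+\sqrt\tau\rho(x)g$, with $g$ standard Gaussian. Let $\nu_j$ be the restriction of $P-P_n$ to $\{\rho=2^j\}$. By independence of the samples,
$$\mathbb E\iint e^{x^\top x'/(4^j\tau)}\,\nu_j(dx)\nu_j(dx')\le\frac{p_je^{1/\tau}}n=\frac{p_j}{\sqrt n}.$$
Apply Lemma 5 with variance $4^j\tau$ to each $\nu_j$, and sum over $j$. The expected total variation distance between the two smoothed laws is at most $\frac32n^{-1/4}$.

Given the sample, couple $x\sim P$ and $x'\sim P_n$ through a maximal coupling of the smoothed variables, as in Section C.6. Let $F$ be the event that the smoothed variables differ. Outside $F$, we have $x'-x=\sqrt\tau(\rho(x)g-\rho(x')g')$. Therefore
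$$\lambda_1(\Sigma_\pi)\le2\tau\big(\mathbb E_P\rho^2+\mathbb E_{P_n}\rho^2\big)+\mathbb E\big[\|x'-x\|^2\mathbf 1_F\mid\text{sample}\big].$$
Unconditionally, both $x$ and $x'$ have law $P$. Hölder's inequality now gives
$$\mathbb E\,S_1^2(P,P_n)\le\frac{40}{\log n}+4\Big(\tfrac32n^{-1/4}\Big)^{1-2/q}\le\frac{C_q}{\log n}.$$

In a separable Hilbert space, apply this bound to the first $D$ coordinates and extend the coupling by conditional sampling. This increases $\sqrt{\lambda_1(\Sigma_\pi)}$ by at most the sum of the root-mean-square norms of the discarded coordinates under $P$ and $P_n$. Their expected squares tend to zero as $D\to\infty$, so the bound persists.

Finally, $S_k^2\le kS_1^2$, and the independent coupling gives $\mathbb ES_k^2\le4$. Taking the smaller of the two bounds completes the proof. □
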